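# Optimal Quantum Dimensionality Reduction by Dark-State Transfer, With and Without Known Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality reduction lets a quantum learning algorithm work with $R$ principal components in place of $N$ features. The quantum resonant dimensionality reduction (QRDR) algorithm of Yang et al. prepares the reduced data in time $\widetilde O(\alpha R^{3/2}/\epsilon+\alpha/(\Delta\sqrt\epsilon))$, where $\alpha$ normalizes the covariance matrix, $\Delta$ is the eigenvalue spacing and $\epsilon$ is the error. Here we propose dark-state dimensionality reduction (DSDR), which prepares the same state with $O\big(\frac{\alpha\beta}{\gamma\Delta}\log\frac1\epsilon\big)$ queries to the matrix and $O\big(\frac1\gamma\log\frac1\epsilon\big)$ queries to a reference state. The parameter $\gamma\le R^{-1/2}$ bounds the overlaps of the reference state from below, and $\beta\le1$ bounds its spectral weight near a single eigenvalue. We prove matching lower bounds for both oracles. For a balanced reference state the matrix cost is $\Theta((\alpha/\Delta)\log(1/\epsilon))$, a factor $\sqrt R$ below the cost of optimal guided eigenstate preparation. We also dispense with the list of eigenvalues that QRDR needs. For a balanced reference state and a light spectral tail, the whole reduction takes $\widetilde O(\alpha/\Delta)$ queries, although learning the list takes $\Omega(\alpha R/\Delta)$.

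## I. Introduction

Many quantum machine learning algorithms, including the quantum support vector machine [1], read their input from the amplitudes of a quantum state. Their cost grows with the size of the register that holds this state, so it is useful to compress the data first.

The standard method of dimensionality reduction (DR) is principal component analysis (PCA), which replaces each sample by its coordinates along the $R$ leading eigenvectors of the covariance matrix. On a quantum computer this is the map $|v_k\rangle\mapsto|k\rangle$. Phase estimation can attach the label $k$ to the eigenvector $|v_k\rangle$. The harder part is to erase $|v_k\rangle$ while preserving the superposition over $k$.

Several PCA-based quantum algorithms are known. Quantum PCA [2] samples eigenvectors and eigenvalues. Yu, Gao, Lin and Wang [3] obtained the reduced state by measuring the eigenvalues, attaching labels, and projecting onto a reference state whose overlaps with the eigenvectors have been estimated. QRDR [4] attaches the labels by resonant transitions and keeps the erasure step of [3]. Both algorithms first list the $R$ eigenvalues, and both have cost polynomial in $1/\epsilon$.

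Guided eigenstate preparation offers a faster route, because erasing an eigenvector is the reverse of preparing it. Following Lin and Tong [5], Chen, Gao, Wang and Zhou [6] and Jeffery, Somma, Witteveen and de Wolf [7] reached $O\big(\frac{\alpha}{\gamma\Delta}\log\frac1\epsilon\big)$ queries for overlap $\gamma$. This is optimal for a single ground state [8]. One reference state cannot have overlap above $R^{-1/2}$ with all of $R$ orthogonal vectors, so this route costs at least $\alpha\sqrt R/\Delta$, even after the eigenvalues have been listed.

In this paper we remove both the factor $\sqrt R$ and the list of eigenvalues.

1. Theorem 1 multiplies the guided bound by a local weight $\beta\le1$. A sum rule shows that the local weight of a typical component is always $O(R^{-1/2})$.
2. Theorem 2 computes the label $k$ coherently, by counting eigenvalues exactly. The count costs about as much as one phase estimation.
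3. Theorem 3 shows that both query bounds of Theorem 1 are optimal. Theorem 4 shows that listing the eigenvalues can cost $R$ times more than the whole reduction, up to logarithms.

We build on several earlier ideas. Our dark state encodes one step of inverse iteration as a kernel vector, as in Dalzell's linear-system solver [9]. Solvers with separate matrix and state costs [10, 11] and variable-time ground-state search [12] exploit related savings for a single output state. Here we need one circuit that acts with the same amplitude and the correct sign on every component. We compose it from transducers [13], using a version of the Belovs–Jeffery walk on a line [14]. The evaluation of transducers with logarithmic dependence on the precision is due to [15–18]. We prove the forms of these tools that we use and claim no novelty for them.

Section II presents the algorithm and its complexity. Section III removes the eigenvalues from the input, Sec. IV proves the lower bounds, and Sec. V discusses the results.

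## II. The framework of the algorithm

### A. PCA dimension reduction and its quantum expression

Let $X\in\mathbb R^{M\times N}$ have entries $x_i^j$, with one sample in each row. The matrix $A=X^TX$ has trace $\tau$, eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$ and orthonormal eigenvectors $|v_j\rangle$. For $R<N$, the original and reduced states are

$$
|X\rangle=\frac1{\sqrt\tau}\sum_{i,j}x_i^j|j\rangle|i\rangle,\qquad
|Z\rangle=\frac{(W\otimes I)|X\rangle}{\sqrt p},\qquad
W=\sum_{k=1}^R|k\rangle\langle v_k|,
$$

where $p=\sum_{k\le R}\lambda_k/\tau$ is the retained fraction of the variance.

We say that a circuit *implements* an operator if the operator is the block obtained by preparing and postselecting the ancillas in $|0\rangle$. We use three oracles, together with their inverses and controlled versions:

- $U_X$ prepares $|X\rangle$.
- $U_\psi$ prepares a reference state $|\psi\rangle$ in feature space.
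- $U_A$ implements $A/\alpha$ with $a$ ancillas. Sparse access, as in [4], gives $\alpha=d\|A\|_{\max}$ for sparsity $d$ [19].

We are given positive numbers $\Delta$ and $\gamma$ such that

$$
\lambda_k-\lambda_{k+1}\ge\Delta,\qquad \langle v_k|\psi\rangle\ge\gamma\qquad(1\le k\le R).
$$

Positivity of the overlap fixes the phase of $|v_k\rangle$, as in [3]. These conditions imply $R\Delta\le\alpha$ and $R\gamma^2\le1$.

The *local weight* $\beta_k$ of the reference state is defined by

$$
\beta_k^2=\sum_{j=1}^N\frac{\Delta^2\,|\langle v_j|\psi\rangle|^2}{\Delta^2+(\lambda_j-\lambda_k)^2}.
$$

Let $\beta\le1$ be a known upper bound on $\beta_1,\dots,\beta_R$. The choice $\beta=1$ is always valid, and necessarily $\beta\ge\max\{\gamma,\Delta/(\sqrt2\alpha)\}$. Exchanging the order of summation and using the spacing of the eigenvalues gives the sum rule

$$
\sum_{k=1}^R\beta_k^2\le2\sum_{n\ge0}\frac1{1+n^2}<5. \tag{1}
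$$

We call the reference state *balanced* if $\beta$ and $\gamma$ are both of order $R^{-1/2}$. This holds when its $R$ leading overlaps have that order, as envisaged in [3], and its remaining weight lies at least $\sqrt R\,\Delta$ below $\lambda_R$.

If $W$ is implemented with operator-norm error $\epsilon<\sqrt p$, then applying the circuit to $|X\rangle$ succeeds with probability at least $(\sqrt p-\epsilon)^2$ and gives infidelity at most $\epsilon^2/p$. For constant $p$, as assumed in [3, 4], it is therefore enough to implement $W$. We take $\epsilon\le1/2$ throughout and set $\alpha=1$ in all proofs.

We use three standard tools.

- **Polynomial transformations** [19]. A real polynomial of degree $n$, bounded by $1/2$ on $[-1,1]$, can be applied to an implemented Hermitian matrix with $O(n)$ queries. If the nonzero eigenvalues have modulus at least $y$, the projector onto the kernel can be implemented to error $\eta$ with $O(y^{-1}\log(1/\eta))$ queries.
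- **Tapered phase estimation** [20], combined with Hamiltonian simulation [19]. Up to operator-norm error $\eta$, it maps each $|v_j\rangle$ to $|v_j\rangle|\omega_j\rangle$, where $|\omega_j\rangle$ is supported on estimates within $\Delta/8$ of $\lambda_j$. It uses $O(\Delta^{-1}\log(1/\eta))$ queries and $O(\log(1/\Delta)+\log\log(1/\eta))$ further qubits.
- **Amplitude estimation** [21]. It finds the norm of a postselected state within $\delta$, with bounded error, from $O(1/\delta)$ uses of the circuit.

### B. Dark-state dimensionality reduction algorithm

We attach a qubit and a system with three levels $\mathsf a,\mathsf b,\mathsf e$ to the data register. For a unit vector $|w\rangle$, an energy $x$, a width $y>0$ and a coupling $g>0$, define

$$
K=y\,\sigma_z\otimes I+\sigma_x\otimes(A-x),\qquad
H=\Big(|\mathsf e\rangle\langle\mathsf b|\otimes K-g\,|\mathsf e\rangle\langle\mathsf a|\otimes|0,w\rangle\langle0,0|\Big)+\text{h.c.} \tag{2}
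$$

Write $|o\rangle=|\mathsf a,0,0\rangle$, and let $P_0$ project onto the kernel of $H$.

**Lemma 1.** *Every nonzero eigenvalue of $H$ has modulus at least $y$. With $|u\rangle=gK^{-1}|0,w\rangle$ and $|u_0\rangle=(\langle0|\otimes I)|u\rangle$,*

$$
P_0|o\rangle=\frac{|o\rangle+|\mathsf b\rangle|u\rangle}{1+\|u\|^2},\qquad
\|u\|^2=\Big\langle w\Big|\frac{g^2}{y^2+(A-x)^2}\Big|w\Big\rangle,\qquad
|u_0\rangle=\frac{gy}{y^2+(A-x)^2}|w\rangle. \tag{3}
$$

*Proof.* We have $K^2=y^2+(A-x)^2$. Write $H=J+J^\dagger$, where $J$ is the bracket in Eq. (2). On level $\mathsf e$ we have $JJ^\dagger\ge K^2\ge y^2$, which gives the gap. The kernel is spanned by the *dark state* $|o\rangle+|\mathsf b\rangle|u\rangle$ and by the vectors of level $\mathsf a$ orthogonal to $|o\rangle$. The formulas follow from $K^{-1}=K/K^2$. ∎

To erase $|v_k\rangle$, suppose that $|\mu-\lambda_k|\le\Delta/4$, and choose

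$$
w=\psi,\qquad x=\mu,\qquad y=\Delta,\qquad g=\frac{\Delta}{2\beta}<1.
$$

For every $j$ we have $|\lambda_j-\mu+i\Delta|\ge\frac34|\lambda_j-\lambda_k+i\Delta|$. Equation (3) then gives $\|u\|\le2/3$ and $\langle v_k|u_0\rangle\ge8\gamma/(17\beta)$.

Add one more qubit. Let $S=\sigma_x\otimes(2P_0-I)$, and let $\Pi$ project onto the span of $|0,o\rangle$ and $|1,\mathsf b,0,v_k\rangle$. Then

$$
\Pi S\Pi=t\,\big(|0,o\rangle\langle1,\mathsf b,0,v_k|+\text{h.c.}\big),\qquad
t=\frac{2\langle v_k|u_0\rangle}{1+\|u\|^2}\ge\frac{\gamma}{2\beta}. \tag{4}
$$

The operator $\operatorname{sgn}(\Pi S\Pi)$ exchanges these two vectors, so it contains $|0\rangle\langle v_k|$ as a block. This block depends neither on the unknown number $t$ nor on the error in $\mu$. Projecting directly onto $|\psi\rangle$ would leave an amplitude $\gamma$ to be amplified, whereas the dark state leaves one of order $\gamma/\beta$.

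> **Algorithm 1: Dark-state dimensionality reduction**
>
> **Inputs:** The data state, $U_A$, $U_\psi$, the bounds $\Delta,\beta,\gamma$, and numbers $\mu_k\in[0,\alpha]$ with $O(\log(2\alpha/\Delta))$ bits and $|\mu_k-\lambda_k|\le\Delta/4$.
>
> *Step 1:* Run phase estimation. Write the label $k$ if the estimate is closer than $\Delta/2$ to $\mu_k$, and flag failure if there is no such $k$. Undo the phase estimation.
>
> *Step 2:* Controlled on the label, load $\mu=\mu_k$ into a register.
>
> *Step 3:* Controlled on $\mu$, implement $\frac12|0\rangle\langle v_k|$ through Eq. (4).
>
> *Step 4:* Unload $\mu$.
>
> *Step 5:* Apply one round of oblivious amplitude amplification to Steps 1–4, and measure the ancillas.
>
> **Output:** $|Z\rangle$, when the ancillas are all zero.

### C. Errors and complexity of DSDR

Step 3 involves two nested sign functions. Approximating them separately would multiply their logarithmic overheads and would query $U_\psi$ as often as $U_A$. We avoid both losses by composing feedback networks and converting the result into a circuit only once.

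Set

$$
G=|1\rangle\langle0|\otimes U_\psi+|0\rangle\langle1|\otimes U_\psi^\dagger,\qquad m=\lfloor1/g\rfloor .
$$

A *network* is a contraction $V$ on a finite-dimensional space $\mathcal K\oplus\mathcal L_1\oplus\mathcal L_2$, implemented with $O(1)$ queries to $U_A$ and none to $U_\psi$. The operator $G$, tensored with an identity, acts on $\mathcal L_2$. Using the block index $0$ for $\mathcal K$ and $1$ for $\mathcal L_1\oplus\mathcal L_2$, its *transfer function* is

$$
F(z)=V_{00}+V_{01}\mathcal D(z)\big(I-V_{11}\mathcal D(z)\big)^{-1}V_{10},\qquad \mathcal D(z)=zI\oplus z^mG .
$$

This function is rational, and it is a contraction for $|z|<1$.

We say that a contraction $Y$ has *lag* $\ell\ge1$ if, for every $\eta\in(0,1)$, some network has a transfer function that is analytic and satisfies

$$
\|F(z)-Y\|\le\eta+\ell|z-1|\qquad\text{for }|z-1|\le1/\max\{\ell,3m\}. \tag{5}
$$

An operator implemented with $O(1)$ queries to $U_A$ has lag $1$. Connecting networks in series or in parallel gives the product or the direct sum of their transfer functions. Since $\|F\|\le3$ in Eq. (5), a bounded number of products, direct sums, tensor products with identities and restrictions to blocks increases the lag only by a constant factor.

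**Lemma 2** (evaluation; cf. [16–18]). *If $Y$ has lag $\ell\ge m$, then $Y/2$ can be implemented to error $\epsilon$ with $O(\ell\log(1/\epsilon))$ queries to $U_A$ and $O((\ell/m)\log(1/\epsilon))$ queries to $U_\psi$.*

*Proof.* Take $\eta=\epsilon$ and write $F(z)=\sum_jF_jz^j$. Let $\rho=1/(3\ell)$, $B=\lceil8/\rho\rceil$ and $n=BL$, where the integer $L\ge1$ is chosen below.

Use $2n$ slots of $\mathcal K$, one slot of $\mathcal L_1$ and $m$ slots of $\mathcal L_2$, all in direct sum. At time $t=0,\dots,2n-1$, apply $V$ to slot $t$ of $\mathcal K$, to $\mathcal L_1$, and to slot $t\bmod m$ of $\mathcal L_2$. A counter records any failed postselection. After every $m$th step, apply $G$ to all slots of $\mathcal L_2$ in one call.

A vector written into $\mathcal L_2$ is read $m$ steps later, after exactly one application of $G$. Hence the block from input slot $s$ to output slot $t$ is $F_{t-s}$ for $t\ge s$, and zero otherwise.

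Let $\mathsf T'$ be a sum of $L$ independent uniform variables on $\{0,\dots,B-1\}$. Let $\mathsf T$ be the sum of $\mathsf T'$ and an independent uniform variable on $\{0,\dots,n-1\}$. Prepare the slot index uniformly over $0\le s<n$. At the end, project it onto the vector with entries $\Pr[\mathsf T'+n-1\ge t]/(2\sqrt n)$, which has norm below one. The implemented operator is

$$
\tfrac12\sum_j\Pr[\mathsf T\ge j]\,F_j .
$$

Let $\Gamma$ be the boundary of the union of the unit disc and the disc $|z-1|\le\rho$. The function $F$ is analytic and has norm at most $3$ on this closed union. Cauchy's formula gives

$$
F(1)-\sum_j\Pr[\mathsf T\ge j]F_j=\frac1{2\pi i}\oint_\Gamma\frac{F(z)\,\mathbb E[z^{-\mathsf T-1}]}{z-1}\,dz .
$$

On $\Gamma$ we have $1\le|z|\le2$ and $|z-1|\ge\rho$. Therefore

$$
\big|\mathbb E[z^{-\mathsf T-1}]\big|\le\Big(\frac4{B|z-1|}\Big)^L\le2^{-L}\frac{\rho}{|z-1|}.
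$$

Since $\oint_\Gamma\rho|z-1|^{-2}|dz|=O(1)$, the difference is $O(2^{-L})$. Take $L=O(\log(1/\epsilon))$. The circuit uses $2n$ copies of $V$ and at most $2n/m$ calls to $G$. ∎

The next lemma shows that a weak pulse tolerates the long delay on $G$.

**Lemma 3.** *If $\sin\vartheta=g$ with $0<\vartheta<\pi/2$, then $e^{\pm i\vartheta G}$ has lag $O(1)$.*

*Proof.* Let $r=\sqrt{(1-g)/(1+g)}$. The unitary network

$$
V=\begin{pmatrix}r&i\sqrt{1-r^2}\\ \sqrt{1-r^2}&-ir\end{pmatrix}
$$

on $\mathcal K\oplus\mathcal L_2$ has transfer function $f(z^mG)$, where $f(s)=(r+is)/(1+irs)$. Since $G^2=I$, we have $f(G)=e^{i\vartheta G}$.

For $|z-1|\le1/(3m)$ we have $|z^m-1|\le\frac32m|z-1|\le\frac12$. Now use

$$
f(s)-f(s')=\frac{i(1-r^2)(s-s')}{(1+irs)(1+irs')}
$$

with $s=\pm z^m$ and $s'=\pm1$. As $1-r^2\le2g$ and $gm\le1$, the difference has modulus at most $6|z-1|$. Replacing $i$ by $-i$ gives the other sign. ∎

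For an operator $Y$ on $\mathcal K_0\oplus\mathcal K_1$, write $\operatorname{fb}(Y)=Y_{00}+Y_{01}(I-Y_{11})^{-1}Y_{10}$.

**Lemma 4** (feedback). *If $Y$ has lag $\ell$ and $\|(I-Y_{11})^{-1}\|\le\kappa$ with $\kappa\ge1$, then $\operatorname{fb}(Y)$ has lag $18\kappa\ell$.*

*Proof.* Put

$$
\mathsf L=\big(I,\ Y_{01}(I-Y_{11})^{-1}\big),\qquad
\mathsf R=\begin{pmatrix}I\\(I-Y_{11})^{-1}Y_{10}\end{pmatrix},\qquad
\mathsf N=0\oplus(I-Y_{11})^{-1}.
$$

If $\xi=(I-Y_{11})^{-1}\xi'$, then

$$
\|Y_{01}\xi\|^2\le\|\xi\|^2-\|Y_{11}\xi\|^2\le2\|\xi\|\,\|\xi'\|\le2\kappa\|\xi'\|^2 .
$$

Thus $\|\mathsf L\|^2\le3\kappa$. The same argument for $Y^\dagger$ gives $\|\mathsf R\|^2\le3\kappa$. For $\|\mathcal E\|\le1/(2\kappa)$, the resolvent identity yields

$$
\operatorname{fb}(Y+\mathcal E)-\operatorname{fb}(Y)=\mathsf L\,\mathcal E(I-\mathsf N\mathcal E)^{-1}\mathsf R,
$$

and this has norm at most $6\kappa\|\mathcal E\|$.

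Take a network for $Y$ with error $\eta/(12\kappa)$, and move $\mathcal K_1$ into its memory $\mathcal L_1$. The new transfer function is $\operatorname{fb}(Y+\mathcal E)$ with $\mathcal E=F(z)(I\oplus zI)-Y$. For $|z-1|\le1/\max\{18\kappa\ell,3m\}$,

$$
\|\mathcal E\|\le\frac\eta{6\kappa}+3\ell|z-1|\le\frac1{2\kappa}.
$$

This proves Eq. (5) with lag $18\kappa\ell$. ∎

**Lemma 5** (sign; cf. [14]). *Let $S$ be a Hermitian unitary and $\Pi$ a projector, such that $S$ and $2\Pi-I$ have lag $\ell$. Suppose that the eigenvalues of $\Pi S\Pi$ on the range of $\Pi$ have modulus at least $\delta$. Then $\operatorname{sgn}(\Pi S\Pi)$ has lag $O(\ell/\delta)$.*

*Proof.* Write $S=D+E$, where $D$ is block diagonal and $E$ is block off-diagonal with respect to $\Pi$. From $S^2=I$ we get $DE=-ED$ and $D^2+E^2=I$. The hypothesis gives $\|E\|^2\le1-\delta^2$, so $|D|\ge\delta$ on the whole space.

Let $Y=\operatorname{sgn}D$ and $T=EY(I+|D|)^{-1}$. The operator $T$ anticommutes with $Y$ and exchanges the ranges of $\Pi$ and $I-\Pi$. Direct multiplication gives

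$$
S(I+T)=(I+T)Y,\qquad \|T\|^2\le\frac{1-\delta}{1+\delta}\le e^{-2\delta}. \tag{6}
$$

Take a chain of sites $0,\dots,n$. Let $\Pi_j=\Pi$ for even $j$ and $\Pi_j=I-\Pi$ for odd $j$, and set

$$
\Sigma=\sum_{j=0}^{n-1}\big(|j\rangle\langle j+1|+|j+1\rangle\langle j|\big)\otimes\Pi_j,\qquad
\mathcal S=\sum_{j=1}^n(-1)^{j-1}|j\rangle\langle j|\otimes S .
$$

To obtain $\Sigma$, write the value of $\Pi$ into a qubit by a Hadamard test on $2\Pi-I$, hop along the even or odd bonds accordingly, and undo the test. Hence the contraction $(I\oplus\mathcal S)\Sigma$ has lag $O(\ell)$, uniformly in $n$. Feeding back sites $1,\dots,n$ gives

$$
\operatorname{fb}\big((I\oplus\mathcal S)\Sigma\big)=\Sigma_{01}\mathcal M^{-1}\Sigma_{10},\qquad \mathcal M=\mathcal S-\Sigma_{11}.
$$

The Hermitian unitary $\mathcal J=\sum_{j\ge1}(-1)^{j-1}|j\rangle\langle j|\otimes Y$ anticommutes with $\Sigma_{11}$. Consequently $\mathcal J\mathcal M+\mathcal M\mathcal J=2I\otimes|D|\ge2\delta$, and $\|\mathcal M^{-1}\|\le1/\delta$. Since $I-\mathcal S\Sigma_{11}=\mathcal S\mathcal M$, Lemma 4 shows that the feedback operator has lag $O(\ell/\delta)$.

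It remains to identify this operator. For $\xi=\Pi\xi$, put $\xi_1=Y\xi$ and $\xi_{j+1}=(-1)^{j-1}TY\xi_j$. Then $\xi_j$ lies in the range of $\Pi_{j-1}$. Equation (6) gives

$$
(-1)^{j-1}S(I+T)\xi_j=\xi_{j+1}+\begin{cases}\xi,&j=1,\\ T\xi_{j-1},&j>1.\end{cases}
$$

It follows that $\chi=\sum_{j=1}^n|j\rangle(I+T)\xi_j$ satisfies

$$
\mathcal M\chi=|1\rangle\xi+|n\rangle\xi_{n+1},\qquad \Sigma_{01}\chi=Y\xi .
$$

The feedback operator is therefore within $e^{-\delta n}/\delta$ of $Y\Pi=\operatorname{sgn}(\Pi S\Pi)$. Choose $n=O(\delta^{-1}\log(2/(\delta\eta)))$. ∎

We can now add up the costs.

**Theorem 1.** *Let $Q=\frac{\alpha\beta}{\gamma\Delta}\log\frac1\epsilon$. Algorithm 1 implements $W$ to operator-norm error $\epsilon$ using*

$$
O(Q)\ \text{ queries to }U_A\qquad\text{and}\qquad O\Big(\frac1\gamma\log\frac1\epsilon\Big)\ \text{ queries to }U_\psi .
$$

*It acts on $n_q=O(\log(MN)+a+\log(2+Q))$ qubits and uses $Q\operatorname{poly}(n_q)$ further one- and two-qubit gates. Preparing its input takes one query to $U_X$.*

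*Proof.* We have $\langle1|e^{i\vartheta G}|0\rangle=igU_\psi$, which supplies the coupling term of Eq. (2). Let $H'$ be either $H$ or $A-\mu$. A linear combination of unitaries implements $(H'\pm\Delta/2)/c$, for an absolute constant $c$, by a unitary $U$ that contains $O(1)$ queries to $U_A$ and $O(1)$ pulses.

By Lemma 3, the Hermitian unitary $|0\rangle\langle1|\otimes U+|1\rangle\langle0|\otimes U^\dagger$ has lag $O(1)$. Its block on $|+\rangle$ and zero ancillas is $(H'\pm\Delta/2)/c$. Every eigenvalue of $H'$ has modulus at most $\Delta/4$ or at least $3\Delta/4$. By Lemma 5,

$$
-\operatorname{sgn}(H'-\Delta/2)\operatorname{sgn}(H'+\Delta/2)
$$

has lag $O(1/\Delta)$. This operator equals $2P_0-I$ for $H'=H$, and $2|v_k\rangle\langle v_k|-I$ for $H'=A-\mu$.

Thus the operators $S$ and $2\Pi-I$ of Eq. (4) have lag $O(1/\Delta)$. A second use of Lemma 5 shows that $|0\rangle\langle v_k|$ has lag $O(\beta/(\gamma\Delta))$. Since $\beta/\Delta\le m\le2\beta/\Delta$, Lemma 2 implements Step 3 within the stated query bounds. The circuit depends on $\mu$ only through the linear combination $A-\mu$, so $\mu$ can be held in a quantum register.

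In Step 1, the estimate for $|v_k\rangle$ is within $3\Delta/8$ of $\mu_k$ when $k\le R$. An estimate for $|v_j\rangle$ is at least $5\Delta/8$ from every $\mu_k$ with $k\ne j$. So the label is correct up to the error of phase estimation. Step 3 is block diagonal in the label, and its errors do not add over $k$.

Steps 1–4 therefore implement an operator $\widetilde W$ within $O(\epsilon)$ of $W/2$. Step 5 turns it into $3\widetilde W-4\widetilde W\widetilde W^\dagger\widetilde W$ [22], which is within $O(\epsilon)$ of $W$ because $W$ is a partial isometry. Rescale $\epsilon$ by a constant.

Only a bounded number of compositions occur, and every chain or slot index takes $O(\log(2+Q))$ qubits. Each network step therefore needs $\operatorname{poly}(n_q)$ gates. Preparing the slot states takes $O(Q)$ gates, and the table lookups take $O(R)=O(Q)$ multiply controlled gates. ∎

The sum rule also gives a saving when nothing is known about the local weights.

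**Corollary 1.** *Suppose that $p\ge1/2$ and that a number $r$ with $1\le r\le\sum_{k\le R}\lambda_k/\lambda_1$ is known. Given the $\mu_k$, but no bound on the $\beta_k$, one can prepare $|Z\rangle$ with constant probability and infidelity $\epsilon$ using*

$$
O\Big(\frac{\alpha}{\gamma\Delta\sqrt{1+\epsilon r}}\log\frac1\epsilon\Big)\ \text{ queries to }U_A .
$$

*Proof.* Run Steps 1–4 with $\beta=\min\{1,20/\sqrt{\epsilon r}\}$. This is at least $R^{-1/2}\ge\max\{\gamma,\Delta\}$, so the circuit is well defined. It is accurate on every component with $\beta_k\le\beta$.

If $\beta<1$, Eq. (1) shows that at most $5/\beta^2$ components are exceptional. They carry at most a fraction $5/(\beta^2r)=\epsilon/80$ of the retained variance, and $\|\widetilde W-W/2\|\le3/2$ on them. The error relative to $\|W|X\rangle\|/2$ is thus at most $3\sqrt{\epsilon/80}$ plus the implementation error, which we make smaller than $\sqrt\epsilon/2$. ∎

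Table I compares these bounds with the earlier ones.

**Table I.** Query costs for a balanced reference state. The last entry assumes $\nu=O(1)$, with $\nu$ defined in Sec. III. The notation $\widetilde O$ hides logarithmic factors.

| Method | Cost of the reduction | Extra cost if the eigenvalues are not given |
|---|---|---|
| QRDR [4] | $\widetilde O\big(\alpha R^{3/2}/\epsilon+\alpha/(\Delta\sqrt\epsilon)\big)$ | $\widetilde O(\alpha R/\epsilon)$, with $\epsilon$ also their accuracy |
| Labels and guided preparation [5–7] | $\widetilde O(\alpha\sqrt R/\Delta)$ | $\Omega(\alpha R/\Delta)$, by Theorem 4 |
| DSDR | $\Theta\big((\alpha/\Delta)\log(1/\epsilon)\big)$ | $\widetilde O(\alpha/\Delta)$ |

## III. Dimensionality reduction without known eigenvalues

Algorithm 1 uses its table to convert an eigenvalue into a rank and a rank into an eigenvalue. In this section we perform both conversions in superposition, by counting.

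We assume that $\tau=\|X\|_F^2$ is known, as it is in the data structure used in [3]. We also assume a known bound

$$
\nu\ \ge\ 1+\frac{\Delta}{\lambda_R}\sum_{j>R}\frac{\lambda_j}{\lambda_R-\lambda_j}.
$$

The right side is at most $1+\sum_{j>R}\lambda_j/\lambda_R$. It is $O(1)$ if the discarded variance is $O(\lambda_R)$. It is also $O(1)$ if $\lambda_{R+1}\le\lambda_R/2$, $\lambda_1=O(\lambda_R)$ and $p=\Omega(1)$.

### A. Counting eigenvalues with dark states

Let $\mathcal N(x)=\#\{k\le R:\lambda_k\ge x\}$. We split this count into windows of increasing width $y$. Estimating the content of a window takes about $y/\Delta$ rounds, while each round costs about $1/y$. The two factors cancel.

**Lemma 6.** *Given $x\ge0$, one can output, with probability at least $2/3$, an integer between $\mathcal N(x+\Delta/8)$ and $\mathcal N(x)$. This takes $\Delta^{-1}\sqrt\nu\operatorname{polylog}(2\nu/\Delta)$ queries to $U_A$ and $U_X$.*

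*Proof.* For $x>1$, output $0$. Otherwise set $\Lambda=\log_2(2/\Delta)$.

*Windows.* Fix a function $\zeta$ that rises from $0$ on $(-\infty,1/2]$ to $\pi/2$ on $[1,\infty)$ and belongs to the Gevrey class $|\zeta^{(n)}|\le C^{n+1}(n!)^2$. A normalized primitive of the standard bump function has this property. The Meyer window $h(s)=\sin\zeta(s)\cos\zeta(s/2)$ belongs to the same class, is supported in $[1/2,2]$, and satisfies

$$
h(s)^2=\sin^2\zeta(s)-\sin^2\zeta(s/2).
$$

Let $y$ run over $\Delta/8,\Delta/4,\Delta/2,\dots$, up to the first value that is at least $1$. There are $O(\Lambda)$ values. Put $n_y=\operatorname{tr}h((A-x)/y)^2$. The sum telescopes:

$$
\sum_yn_y=\operatorname{tr}\sin^2\zeta\big(8(A-x)/\Delta\big). \tag{7}
$$

This number lies between the numbers of eigenvalues in $[x+\Delta/8,\infty)$ and in $[x,\infty)$. It is enough to estimate it with error below $1/2$, round, and cap the result at $R$. We may also output $R$ whenever we have established that $x\le\lambda_R-\Delta/2$.

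*Norm of the dark state.* Let $x_+$ be the power of two with $x+y\le x_+<2(x+y)$. We claim that, for an absolute constant $C_1\ge1$ and all $x\ge\lambda_R-\Delta/2$,

$$
\sum_j\frac{\lambda_j}{y^2+(\lambda_j-x)^2}\le\frac{C_1\Lambda\nu\,x_+}{y\Delta}. \tag{8}
$$

For $j\le R$, use $\lambda_j\le x+|\lambda_j-x|$. By the spacing of the eigenvalues and $y\ge\Delta/8$, the two resulting sums are $O(x/(y\Delta))$ and $O(\Lambda/\Delta)$. For $j>R$, we have

$$
y^2+(x-\lambda_j)^2\ge2y(x-\lambda_j)\ge y(\lambda_R-\lambda_j).
$$

These terms contribute at most $\nu\lambda_R/(y\Delta)\le2\nu x/(y\Delta)$, because $\lambda_R\ge\Delta$. This proves Eq. (8).

Apply Lemma 1 with $|w\rangle=|X\rangle$ and

$$
g^2=\frac{\tau y\Delta}{C_1\Lambda\nu\,x_+}.
$$

Since $R\le1/\Delta$ and $\sum_{j>R}\lambda_j\le(\nu-1)/\Delta$, we have $\tau\le\nu/\Delta$ and $g\le1$. Hence $H$ can be implemented with constant normalization and $O(1)$ queries. The feature register of $|X\rangle$ has density matrix $A/\tau$. Equations (3) and (8) therefore give $\|u\|\le1$ whenever $x\ge\lambda_R-\Delta/2$.

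*Reading a window.* With $s=(\lambda-x)/y$ and a small absolute constant $c_1$, define

$$
q(\lambda)=c_1\,h(s)(1+s^2)\cdot\sqrt{x_+/\lambda},
$$

extended by zero outside the support of $h$. We can implement $q(A)$ to error $\eta$ with $O(y^{-1}\log^2(1/\eta))$ queries, as a product of two polynomials.

For the first factor, Jackson's theorem [23] approximates a function $f$ on $[-1,1]$ in degree $n'\ge2n$ with error at most $(C/n')^n\|f^{(n)}\|_\infty$. Apply it in the variable $(\lambda-x)/2$, with $n=O(\log(1/\eta))$ and $n'=O(n^2/y)$. The second factor is needed only for $\lambda\ge x_+/4$. There a constant multiple of it has a bounded polynomial approximation of degree $O(x_+^{-1}\log(1/\eta))$ [19, Corollary 67].

Now apply $P_0$ to $|o\rangle$. Projecting back onto $|o\rangle$ gives the amplitude $\xi_1$ below. Projecting onto $|\mathsf b,0\rangle$ and applying $q(A)$ gives $\xi_2$:

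$$
\xi_1=\frac1{1+\|u\|^2},\qquad \xi_2=\xi_1\,\|q(A)u_0\| .
$$

The factor $\lambda^{-1/2}$ in $q$ cancels the weights of $|X\rangle$. Equation (3) gives

$$
\|q(A)u_0\|^2=\frac{c_1^2g^2x_+}{y^2\tau}\,n_y,\qquad\text{so}\qquad
\sqrt{n_y}=\frac1{c_1}\sqrt{\frac{C_1\Lambda\nu y}{\Delta}}\;\frac{\xi_2}{\xi_1}. \tag{9}
$$

Estimate both amplitudes within

$$
\delta=\frac{c_2\Delta}{y\sqrt\nu\,\Lambda^{3/2}},
$$

where $c_2$ is a small constant. Take $\eta$ to be a small multiple of $\delta$. With $O(\log(2\Lambda))$ repetitions, the estimates for all windows are simultaneously accurate with probability at least $2/3$. There are three cases.

1. If the estimate of $\xi_1$ is below $3/8$, then $\|u\|>1$. Hence $x<\lambda_R-\Delta/2$, and we output $R$. Otherwise $\xi_1\ge1/4$, and Eq. (9) determines $\sqrt{n_y}$ within $O(c_2\sqrt{\Delta/y}/\Lambda)$.
2. If this estimate of $\sqrt{n_y}$ exceeds $4\sqrt{y/\Delta}$, then $n_y>10y/\Delta$. The window holds at most $1+3y/(2\Delta)<10y/\Delta$ of the leading $R$ eigenvalues, so it contains a later one. Hence $x<\lambda_{R+1}\le\lambda_R-\Delta$, and we output $R$.
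3. Otherwise we know $n_y$ within $O(c_2/\Lambda)$.

If the third case holds for all windows, we know the sum in Eq. (7) within $1/4$, for $c_2$ small enough. Each amplitude estimation costs $O(\delta^{-1}y^{-1}\log^2(1/\delta))$ queries. Summing over windows and repetitions gives the stated bound. ∎

### B. The complete algorithm

**Theorem 2.** *Given $R,\Delta,\beta,\gamma,\tau,\nu$ and no eigenvalue estimates, one can implement $W$ to operator-norm error $\epsilon$ with*

$$
O\Big(\frac\alpha\Delta\Big[\frac\beta\gamma+\sqrt\nu\,\operatorname{polylog}\frac{2\alpha\nu}\Delta\Big]\log\frac1\epsilon\Big)
$$

*queries to the three oracles in total. The number of qubits, and the number of further gates per query, are polynomial in $a$ and $\log(MN\alpha\nu/(\gamma\Delta\epsilon))$.*

*Proof.* The valid outputs of Lemma 6 form an interval. Taking a median therefore reduces its failure probability to $O(\epsilon^2/\Lambda)$ with $O(\log(2\Lambda/\epsilon))$ repetitions. We run the procedure coherently, on registers separate from the data.

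In Step 1, let $\tilde\lambda$ be the phase estimate for $|v_j\rangle$, and count at $x=\tilde\lambda+\Delta/4$. Both $x$ and $x+\Delta/8$ lie in $(\lambda_j,\lambda_j+\Delta/2]$. The count is thus $j-1$ for $j\le R$ and $R$ for $j>R$. Copy the count plus one into the label register, treat $R+1$ as failure, and uncompute.

In Step 2, bisect $[0,1]$ using the test that the count is at least $k$. A positive answer at $x$ implies $\lambda_k\ge x$, and a negative answer implies $\lambda_k<x+\Delta/8$. After $O(\Lambda)$ tests, the lower endpoint $\mu$ satisfies $|\mu-\lambda_k|\le\Delta/4$.

The value of $\mu$ may be entangled with the workspace. However, Step 3 implements the same operator $\frac12|0\rangle\langle v_k|$, up to error $\epsilon$, for every valid $\mu$. It leaves the workspace unchanged up to error $O(\epsilon)$, so Step 4 can reverse the bisection. Errors for different eigenvectors in Step 1, and for different labels in Steps 2–4, are orthogonal. The proof of Theorem 1 now applies, and its count of reference queries is $O(Q)$.

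Finally, the counting circuits depend on $x$ only through $A-x$ and $x_+$, and $x_+$ takes $O(\Lambda)$ values. Controlling them on $x$ adds only polylogarithmic overhead. ∎

## IV. Lower bounds

We take $\alpha=1$ and count queries in the worst case.

### A. Optimality of the two query bounds

Up to constants, the conditions on $R,\Delta,\beta,\gamma$ in the next theorem are those that every instance satisfies.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $R\ge2$, $R\Delta\le1/4$, $R\gamma^2\le1/4$ and $64\max\{\gamma,\Delta\}\le\beta\le1$. Suppose that, on every instance with these parameters and $p=1$, a circuit reports success with probability at least $1/10$ and then outputs $|Z\rangle$ with infidelity at most $\epsilon$. The circuit may depend on the exact eigenvalues.*

*(a) If $\epsilon\le(2+R\beta^2)^{-c_0}$, it makes $\Omega\big(\frac\beta{\gamma\Delta}\log\frac1\epsilon\big)$ queries to $U_A$ and $U_X$ together, however often it queries $U_\psi$.*

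*(b) If $\epsilon\le(2R)^{-c_0}$, it makes $\Omega\big(\frac1\gamma\log\frac1\epsilon\big)$ queries to $U_\psi$, however often it queries the other oracles.*

In particular, for a balanced reference state, part (a) holds for every $\epsilon$ below a constant.

*Proof.* Use a basis $e_0,\dots,e_{R+1}$, with $Ae_0=Ae_{R+1}=0$ and $X=\sqrt A$. For $k\le R$, let $\lambda_k=\frac12-k\Delta$. Then $p_k=\lambda_k/\tau$ lies in $[1/(2R),2/R]$.

Take $U_A=\begin{pmatrix}A&\sqrt{I-A^2}\\ \sqrt{I-A^2}&-A\end{pmatrix}$. Take $U_\psi=I-(e_0-\psi)(e_0-\psi)^T$, and let $U_X$ be the analogous reflection exchanging $e_0\otimes e_0$ and $|X\rangle$. All three oracles are their own inverses. We construct two families with a real parameter $\theta$.

*Family (a).* Put $b=\beta/4$, $n=\min\{\lfloor R/2\rfloor,\lfloor8/\beta^2\rfloor\}$ and $\theta_0=8\gamma/\beta\le1/8$. For $i\le n$, let

$$
v_{2i-1}=\cos\theta\,e_{2i-1}+\sin\theta\,e_{2i},\qquad
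v_{2i}=-\sin\theta\,e_{2i-1}+\cos\theta\,e_{2i},
$$

and let $v_k=e_k$ for $2n<k\le R$. The fixed reference state is

$$
\psi=b\sum_{i\le n}e_{2i}+\gamma\sum_{2n<k\le R}e_k+\rho\,e_{R+1},
$$

where $\rho$ normalizes it. For $\theta_0\le|\theta|\le2\theta_0$, all leading overlaps have modulus in $[\gamma,b]$. Since $\sum_{j\in\mathbb Z}(1+j^2)^{-1}<3.2$, we get $\beta_k^2\le3.2b^2+16\Delta^2\le\beta^2$.

The rotating eigenvalues differ by $\Delta$, and $\sqrt{p_{2i-1}}-\sqrt{p_{2i}}=O(\Delta/\sqrt R)$. Hence $U_A$ and $U_X$ extend to entire functions of $\theta$ that satisfy

$$
\|U(\theta)-U(0)\|\le\sigma|\theta|\qquad(\theta\in\mathbb C,\ |\theta|\le1), \tag{10}
$$

with $\sigma=O(\Delta)$. For negative $\theta$, the sign convention reverses the vectors $v_{2i-1}$. Their total weight $\pi_0=\sum_{i\le n}p_{2i-1}$ satisfies $\pi_0=\Omega(1/(1+R\beta^2))$ and $\pi_0\le2/3$.

*Family (b).* Fix $v_k=e_k$, put $\theta_0=2\gamma$, and let

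$$
\psi=\gamma\sum_{k=2}^Re_k+\sqrt{1-(R-1)\gamma^2}\,(\sin\theta\,e_1+\cos\theta\,e_{R+1}).
$$

For $\theta_0\le|\theta|\le2\theta_0$, the leading overlaps have modulus in $[\gamma,4\gamma]$, so again $\beta_k\le\beta$. Only $U_\psi$ varies, and it satisfies Eq. (10) with $\sigma=O(1)$. For negative $\theta$, the sign convention reverses $v_1$, whose weight is $\pi_0=p_1\in[1/(2R),2/3]$.

*The analytic estimate.* In either family, suppose that the circuit makes $Q'$ queries to the varying oracles. Let $\Psi(\theta)$ be its unnormalized successful output, including the workspace. Define

$$
Z_\theta=\sum_k\sqrt{p_k}\,|k\rangle\otimes v_k(\theta),\qquad
f(\theta)=\big((I-Z_\theta Z_\theta^T)\otimes I\big)\Psi(\theta).
$$

The function $f$ is entire, and it obeys three estimates.

- On the disc $|\theta|\le4\theta_0$, Eq. (10) gives $\log\|f\|\le4Q'\sigma\theta_0+O(1)$.
- On $[\theta_0,2\theta_0]$, the target state is $Z_\theta$, so $\|f\|\le\sqrt\epsilon$.
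- At $-\theta_0$, the target has squared overlap $(1-2\pi_0)^2\le1-\pi_0$ with $Z_\theta$. Hence $\|f\|\ge(\sqrt{\pi_0}-\sqrt{2\epsilon})/\sqrt{10}=\Omega(\sqrt{\pi_0})$.

Apply the two-constants theorem [24] to the subharmonic function $\log\|f\|$ on the disc slit along $[\theta_0,2\theta_0]$. The harmonic measure $\omega>0$ of the slit, seen from $-\theta_0$, is an absolute constant by scaling. We obtain

$$
\tfrac12\log\pi_0\le\tfrac\omega2\log\epsilon+4Q'\sigma\theta_0+O(1).
$$

For $c_0$ large enough, this gives $Q'=\Omega(\log(1/\epsilon)/(\sigma\theta_0))$. Substituting $\sigma$ and $\theta_0$ proves both parts. ∎

### B. The cost of listing the eigenvalues

**Theorem 4.** *Let $R$ be even and $R\Delta\le1/20$. Finding all of $\lambda_1,\dots,\lambda_R$ within $\Delta/4$, with probability $2/3$, requires $\Omega(R/\Delta)$ queries. This holds even when $\tau$ is known, $\nu=1$ and the reference state is balanced.*

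*Proof.* Let $A$ be diagonal of rank $R$, let $X=\sqrt A$, and let $\psi$ be uniform on its range. Start from the eigenvalues $\frac12-4k\Delta$. For $s\in\{0,1\}^{R/2}$, add $s_i\Delta$ to $\lambda_{2i-1}$ and subtract it from $\lambda_{2i}$. The trace is fixed, the gaps remain at least $2\Delta$, and the required list determines $s$.

Choose $U_A$ as above. Choose $U_X$ to be a fixed preparation for $s=0$, followed by a rotation through an angle $O(s_i\Delta)$ in each plane spanned by $e_{2i-1}^{\otimes2}$ and $e_{2i}^{\otimes2}$. Apart from fixed unitaries, each query is then a direct sum of blocks. The $i$th block depends only on $s_i$ and changes by $O(\Delta)$ when $s_i$ flips. Let $P_i$ project onto that block.

Following the adversary method [25], let $\Psi_s$ be the state of the algorithm and track

$$
\Phi=\mathbb E_s\sum_i|\langle\Psi_s|\Psi_{s\oplus i}\rangle|,
$$

where $s\oplus i$ is $s$ with bit $i$ flipped. Initially $\Phi=R/2$, and at the end $\Phi\le(2\sqrt2/3)R/2$. By Cauchy–Schwarz, one query changes $\Phi$ by at most

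$$
O(\Delta)\,\mathbb E_s\sum_i\|P_i\Psi_s\|\,\|P_i\Psi_{s\oplus i}\|=O(\Delta).
$$

So $\Omega(R/\Delta)$ queries are necessary. ∎

On these same instances, Theorem 2 prepares the sorted principal coordinates with $\widetilde O(1/\Delta)$ queries.

## V. Discussion

We have determined, up to constant factors, the query complexity of the reduction performed by QRDR when approximate eigenvalues are supplied and the error lies in the ranges of Theorem 3. The dependence on the error is logarithmic. The matrix cost is governed by the ratio $\beta/\gamma$, so the factor $1/\gamma$ of guided eigenstate preparation is needed only when the reference state has constant weight near one of the retained eigenvalues. For balanced references and light tails, the entire reduction costs one phase estimation, up to logarithms. Any method that first lists the eigenvalues pays a further factor $R$ in the worst case.

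The results have three limitations. The lower bounds treat $U_A$ as a black-box block encoding and do not cover oracles that return matrix entries in binary. Theorem 2 is tight only up to logarithms and the term $\sqrt\nu$, and we do not know whether that term is necessary. Finally, DSDR uses a clock register with $O(\log\log(1/\epsilon))$ precision-dependent qubits, whereas the registers of QRDR are independent of $\epsilon$. Whether the optimal query counts can be reached without this register remains open.
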